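\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,xspace,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SR}{\textsc{Stable Roommates}\xspace}
\newcommand{\IS}{\textsc{Independent Set}\xspace}
\newcommand{\Pot}{\mathcal{P}}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}%
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}\end{center}}

\title{Stable Roommates with Ties and Incomplete Lists:\\
A Short Hardness Proof for Narcissistic, Single-Peaked, and Single-Crossing Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
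\maketitle

\begin{abstract}
The \SR problem asks whether agents can be paired up so that no two of them would rather leave their current situation for each other.
Bredereck, Chen, Finnendahl, and Niedermeier proved that, for incomplete preferences with ties, the problem is NP-complete even if the preferences are narcissistic, single-peaked, and (tie-sensitive) single-crossing.
We give a short, self-contained proof of this theorem.
Our agents are integers who rank their acceptable partners by distance, except for one comparison made by one agent.
The structural properties can then be read off the number line, and the only outside fact needed is the NP-hardness of \IS.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \SR, each of an even number of agents ranks the agents it would accept as a partner.
The task is to decide whether there is a \emph{stable matching}, that is, a set of disjoint acceptable pairs such that no two agents would both gain by forming a new pair.
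Gale and Shapley~\cite{GS62} posed the problem and noted that the answer can be negative.
Without ties it is solvable in quadratic time~\cite{Irv85,GI89}, while with ties it is NP-complete~\cite{Ron90}.

Preferences over roommates often reflect a single attribute, such as the hour at which one gets up.
Three standard restrictions describe this situation.
Preferences are \emph{narcissistic} if every agent is its own ideal partner.
They are \emph{single-peaked} if the agents can be lined up so that nobody's appreciation falls and then rises again along the line.
They are \emph{single-crossing} if the agents can be lined up so that the opinion on any given pair switches at most once.

\paragraph{Related work.}
Bartholdi and Trick~\cite{BT86} proved that complete, narcissistic, and single-peaked preferences without ties admit a unique stable matching; Thraves Caro and Tomasi~\cite{TT26} recently related these profiles to Robinson matrices.
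Bredereck, Chen, Finnendahl, and Niedermeier~\cite{BCFN} extended the existence result to complete preferences with ties.
Their main theorem~\cite[Theorem~4.4]{BCFN} says that, for \emph{incomplete} preferences with ties, \SR is NP-complete under all three restrictions together.
We know of no other proof of that theorem.
Further hardness proofs for \SR with ties are due to Irving and Manlove~\cite{IM02} and, for lists of length at most three, to Cseh, Irving, and Manlove~\cite{CIM19}; these do not address the three restrictions.
If all agents rank by distance, or more generally by one global ranking of the acceptable pairs, then a stable matching always exists, as shown by Arkin et al.~\cite{Ark09} and Abraham et al.~\cite{ALMO08}.

\paragraph{Paper structure and our contributions.}
We reprove the main theorem of Bredereck et al.\ in full.
They first design gadgets, then assemble a single-peaked order from an edge coloring of the input graph, and finally check single-crossingness for each type of pair.
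We start with the order instead.
Section~\ref{sec:prelim} observes that ranking by distance on a line yields all the required properties, \emph{whichever pairs are declared acceptable}.
The reduction in Section~\ref{sec:incomplete} can therefore copy an arbitrary graph directly into the acceptability graph, with no degree bound and no coloring.
It departs from the distances in just one comparison.
Table~\ref{tab:compare} compares the two proofs, and Section~\ref{sec:conclude} notes that this one departure is necessary.

Several ingredients are borrowed.
From Bredereck et al.\ we keep the plan of letting selector agents pick vertices so that two adjacent picks form a blocking pair.
We also keep their five-cycle for forcing a selector to pick~\cite[Lemma~4.2]{BCFN}, and reprove what we need of it; odd cycles as obstacles to stability go back to Gale and Shapley~\cite{GS62}.
One five-cycle suffices here because an agent can be stably matched to its last choice only if all its better choices are taken.
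A device of this kind was used by Manlove et al.~\cite{MIIMM02} to show that recognizing stable pairs is NP-hard in the presence of ties.

\begin{table}[t]
\centering
\caption{The two reductions, for an $n$-vertex graph and solution size~$k$.}\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
 & Bredereck et al.~\cite{BCFN} & This paper\\
\midrule
source problem & \IS, degree at most 3 & \IS\\
further tools & constructive Vizing theorem & none\\
agents & $10n+10k$ & $3n+k+4$\\
vertex gadget & cycle on ten agents & path on three agents\\
forcing gadgets & $2k$ five-cycles & one five-cycle\\
single-peaked order & built from four color classes & order of the integers\\
single-crossingness & five cases with subcases & midpoint rule, one exceptional pair\\
\bottomrule
\end{tabular}
\end{table}

\section{Basic concepts and an observation}\label{sec:prelim}

We use the model of Bredereck et al.~\cite{BCFN} and write $[n]=\{1,\dots,n\}$.

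\subsection{Profiles and stable matchings}
Let $V$ be a finite set of agents.
The \emph{acceptability graph} is a simple graph on~$V$ without isolated vertices; its edges are the \emph{acceptable pairs}.
A \emph{profile} gives each agent~$a$ a weak order~$\succeq_a$ on its \emph{acceptable set}~$V_a$, which consists of the neighbors of~$a$ and possibly $a$ itself.
We write $\succ_a$ for strict preference and $\sim_a$ for a tie; ``prefers'' always means ``strictly prefers''.
The profile is \emph{incomplete} if the acceptability graph is not complete.

A \emph{matching}~$M$ is a set of disjoint acceptable pairs, and an agent in none of its pairs is \emph{single}.
An acceptable pair outside~$M$ \emph{blocks}~$M$ if each of its two agents is single or prefers the other to its partner.
If no pair blocks~$M$, then $M$ is \emph{stable}.

\decprob{Stable Roommates}{A profile $\Pot$ with an even number of agents.}{Is there a stable matching for $\Pot$?}

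\subsection{Structural properties}
For distinct agents $x$ and $y$, let $B(x,y)$ be the set of agents who prefer $x$ to~$y$, and let $T(x,y)$ be the set of agents who tie them.
Both sets contain only agents~$a$ with $x,y\in V_a$.
For a linear order~$\rhd$ on~$V$, a chain such as $X\rhd Y\rhd Z$ of possibly empty sets means that every member of an earlier set precedes every member of a later set.

\begin{definition}\label{def:properties}
A profile is \emph{narcissistic} if every agent~$a$ belongs to~$V_a$ and prefers itself to all other members of~$V_a$.
With respect to a linear order~$\rhd$ on~$V$, the profile is
\begin{itemize}
\item \emph{single-peaked} if, for every agent~$a$ and all $x\rhd y\rhd z$ in~$V_a$, the relation $x\succ_a y$ implies $y\succeq_a z$;
\item \emph{tie-sensitive single-crossing} if all distinct $x,y\in V$ satisfy
\[B(x,y)\rhd T(x,y)\rhd B(y,x)\quad\text{or}\quad B(y,x)\rhd T(x,y)\rhd B(x,y);\]
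\item \emph{single-crossing} if the previous condition holds after the ties are broken suitably, so that each~$\succeq_a$ becomes a linear order on~$V_a$.
\end{itemize}
When no order is named, the property is required for some order.
\end{definition}

\subsection{Ranking by distance}
A \emph{distance profile} is a profile whose agents are distinct integers such that every agent~$a$ belongs to~$V_a$ and
\[x\succeq_a y \iff |a-x|\le |a-y| \qquad\text{for all }x,y\in V_a.\]
The acceptability graph is arbitrary.
The next fact is folklore for complete one-dimensional Euclidean preferences, and its proof does not use completeness.

\begin{proposition}\label{prop:distance}
Every distance profile is narcissistic. With respect to~$<$, it is single-peaked, tie-sensitive single-crossing, and single-crossing.
\end{proposition}

\begin{proof}
Only $a$ has distance zero from~$a$, so the profile is narcissistic.
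If $x<y<z$ lie in~$V_a$ and $x\succ_a y$, then $a<y$, and hence $y\succ_a z$.
Finally, let $x<y$.
An agent who ranks both prefers~$x$, ties them, or prefers~$y$ according to whether it lies below, at, or above the midpoint $(x+y)/2$.
Thus $B(x,y)<T(x,y)<B(y,x)$.
Breaking all ties in favor of the smaller integer merges $T(x,y)$ into $B(x,y)$, which gives single-crossingness.
\end{proof}

\section{Incomplete preferences with ties}\label{sec:incomplete}

We first record the parity argument that forces one particular agent to find a partner.
Indices of the agents~$c_t$ are always taken modulo five.

\begin{lemma}\label{lem:cycle}
Let $c_0,\dots,c_4$ form an induced cycle of the acceptability graph in which only $c_0$ has neighbors outside the cycle, and let each~$c_t$ prefer $c_{t+1}$ to~$c_{t-1}$.
Then every stable matching gives $c_0$ a partner outside the cycle.
\end{lemma}

\begin{proof}
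Otherwise the five agents are matched only among themselves, so some~$c_t$ is single.
Then $c_{t-1}$ is single or matched to~$c_{t-2}$, and $\{c_{t-1},c_t\}$ blocks.
\end{proof}

\begin{theorem}[{Bredereck et al.~\cite[Theorem~4.4]{BCFN}}]\label{thm:main}
For incomplete preferences with ties, \SR is NP-complete on profiles that are simultaneously narcissistic, single-peaked, single-crossing, and tie-sensitive single-crossing.
\end{theorem}

\begin{proof}
Stability can be tested pair by pair, so the problem lies in NP.
For hardness we use the following NP-complete problem~\cite{GJ79}.

\decprob{Independent Set}{A graph $G=([n],E)$ and an integer $k\in[n]$.}{Does $G$ have $k$ pairwise non-adjacent vertices?}

\noindent We may assume that $n+k$ is even, since adding a vertex adjacent to all others does not change the answer.

\paragraph{Main idea and the agents.}
Each vertex~$i$ has a \emph{vertex agent}~$v_i$, whose favorite partner~$p_i$ is equally happy with a substitute~$q_i$.
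Thus $v_i$ can be released to one of $k$ \emph{selectors}~$s_j$.
A five-cycle through the last selector will force all selectors to be matched to vertex agents.
With $L=6n+k$, the agents are the integers
\begin{gather*}
q_i=3i-2,\quad p_i=3i-1,\quad v_i=3i\quad (i\in[n]),\qquad\quad s_j=6n+j\quad(j\in[k]),\\
c_1=5L,\quad c_2=8L,\quad c_3=10L,\quad c_4=9L.
\end{gather*}
Their number, $3n+k+4$, is even.
We use $c_0$ as a second name for $s_k=L$.

\paragraph{Preferences.}
The acceptable pairs are the following (see Figure~\ref{fig:reduction}):
\begin{itemize}\itemsep0pt
\item $\{q_i,p_i\}$, $\{p_i,v_i\}$, and $\{v_i,s_j\}$ for all $i\in[n]$ and $j\in[k]$;
\item $\{v_i,v_{i'}\}$ for all $\{i,i'\}\in E$;
\item $\{c_t,c_{t+1}\}$ for $t=0,\dots,4$.
\end{itemize}
Take the distance profile with these acceptable pairs and make one change: \emph{agent $c_4$ prefers $c_0$ to~$c_3$.}
This defines the profile~$\Pot$, which is computable in polynomial time.

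Two vertex agents are at distance between $3$ and $3n-3$, whereas a vertex agent and a selector are at distance more than~$3n$.
The steps of the cycle $c_0,c_1,c_2,c_3,c_4,c_0$ have lengths $4L$, $3L$, $2L$, $L$, and~$8L$.
Hence, after itself, each agent ranks as follows, where $N_i=\{v_{i'}\mid \{i,i'\}\in E\}$ is ordered by distance from~$v_i$:
\begin{align*}
q_i&\colon\ p_i, & s_j&\colon\ v_n\succ\dots\succ v_1 \quad (j<k),\\
p_i&\colon\ q_i\sim v_i, & c_0=s_k&\colon\ v_n\succ\dots\succ v_1\succ c_1\succ c_4,\\
v_i&\colon\ p_i\succ N_i\succ s_1\succ\dots\succ s_k, & c_t&\colon\ c_{t+1}\succ c_{t-1}\quad(1\le t\le 4).
\end{align*}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.85cm,
  ag/.style={circle,draw,inner sep=0pt,minimum size=14pt,font=\scriptsize},
  mt/.style={line width=2pt,red}]
\foreach \i in {1,2,3,4}{
  \node[ag] (q\i) at (3*\i-2,0) {$q_{\i}$};
  \node[ag] (p\i) at (3*\i-1,0) {$p_{\i}$};
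  \node[ag,fill=black!12] (v\i) at (3*\i,0) {$v_{\i}$};
  \draw (q\i)--(p\i); \draw (p\i)--(v\i);
}
\node[ag] (s1) at (13.3,0) {$s_1$};
\node[ag] (s2) at (14.3,0) {$s_2$};
\node[ag] (c1) at (15.3,0) {$c_1$};
\node[ag] (c2) at (16.3,0) {$c_2$};
\node[ag] (c4) at (17.3,0) {$c_4$};
\node[ag] (c3) at (18.3,0) {$c_3$};
\foreach \a/\b in {v1/v2,v2/v3,v3/v4,c2/c3}{\draw (\a) to[bend left=45] (\b);}
\draw (s2)--(c1);
\draw (s2) to[bend right=45] (c4);
\foreach \a/\b in {q1/p1,p2/v2,q3/p3,p4/v4,c1/c2,c3/c4}{\draw[mt] (\a)--(\b);}
\draw[mt] (v3) to[bend right=28] (s1);
\draw[mt] (v1) to[bend right=35] (s2);
\end{tikzpicture}
\caption{The agents in increasing order (not to scale) when $G$ is the path $1,2,3,4$ and $k=2$.
Thick lines show the stable matching for the independent set $\{1,3\}$.
The other pairs $\{v_i,s_j\}$ are acceptable but not drawn.}\label{fig:reduction}
\end{figure}

\paragraph{Narcissism, single-peakedness, and single-crossingness.}
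Before the change, all four properties hold by Proposition~\ref{prop:distance}.
Afterwards, $c_4$ still ranks itself first, and it is the middle element of its acceptable set $c_0<c_4<c_3$.
So $\Pot$ is narcissistic and single-peaked with respect to~$<$.
The change concerns only the pair $\{c_0,c_3\}$, and no agent other than~$c_4$ ranks both of its members.
So both single-crossing properties persist as well.

\paragraph{Correctness.}
Let $M$ be a stable matching for~$\Pot$.
By Lemma~\ref{lem:cycle}, selector~$s_k$ is matched to a vertex agent.
That agent prefers every other selector to~$s_k$, so no selector is single.
Hence all $k$ selectors are matched to vertex agents.
If two of these vertex agents represented adjacent vertices, they would block~$M$, because each~$v_i$ prefers all of~$N_i$ to all selectors.
Thus $G$ has an independent set of size~$k$.

Conversely, let $I=\{i_1,\dots,i_k\}$ be independent, with $i_1>\dots>i_k$.
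Let $M$ consist of the pairs
\[
\{s_j,v_{i_j}\}\ \ (j\in[k]),\qquad \{p_i,q_i\}\ \ (i\in I),\qquad \{p_i,v_i\}\ \ (i\in[n]\setminus I),\qquad \{c_1,c_2\},\qquad\{c_3,c_4\}.
\]
Agents $c_1$ and $c_3$, all~$p_i$, and all~$v_i$ with $i\notin I$ have a best possible partner, so they are in no blocking pair.
Since $I$ is independent, the only acceptable pairs outside~$M$ that avoid these agents are $\{s_k,c_4\}$ and the pairs $\{s_j,v_{i_\ell}\}$ with $j\ne\ell$.
Selector~$s_k$ prefers its partner to~$c_4$.
If $j<\ell$, then $s_j$ prefers its partner~$v_{i_j}$ to~$v_{i_\ell}$.
If $j>\ell$, then $v_{i_\ell}$ prefers its partner~$s_\ell$ to~$s_j$.
Therefore $M$ is stable.
\end{proof}

\section{Conclusion}\label{sec:conclude}

For incomplete preferences with ties, the proof shows that \SR is NP-hard already on profiles that differ from a distance profile in one comparison of one agent, even if the positions are part of the input.
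The exception cannot be dropped, because every distance profile has a stable matching~\cite{ALMO08,Ark09}.
To find one, scan the acceptable pairs by non-decreasing distance and take a pair whenever both its agents are still single.
Every rejected pair then contains an agent whose partner is at least as close.

Our reduction uses the acceptability graph to encode the input.
It therefore does not address the question of Bredereck et al.~\cite{BCFN} about \emph{complete} preferences with ties that are single-peaked and single-crossing but need not be narcissistic.

\end{document}
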